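# On the last-iterate convergence rate of a primal-dual splitting algorithm with linear operators of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-averaged iterates of the primal-dual splitting algorithm of Vũ and Condat, with constant step sizes satisfying Vũ's condition, for convex problems in Hilbert spaces that have a saddle point. The general rate known for their function values is $o(n^{-1/2})$. We show that the rank $d$ of the linear operator limits the time that the algorithm can spend near this rate. For $1/2<\beta\le(\sqrt6-1)/2$, the iterations $n$ at which the restricted primal-dual gap exceeds $n^{-\beta}$ have, on the scale $\log\log n$, upper density at most $d\log(2\beta)/\log(5-4\beta)$. The same holds for the objective error if the composite terms are finite-valued. When both spaces are infinite-dimensional, this bound, capped at $1$, is sharp for every operator of rank $d$. For such spaces and $d\ge2$, the critical exponent for a power-law lower bound on the gap at all large iterations is the positive root of $(2\beta)^d+4\beta=5$.

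**Key Words.** convex optimization, primal-dual splitting, last iterate, gap function, finite rank, lower bounds

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Primal-dual splitting algorithms solve a structured convex problem together with its dual, using only proximal steps, gradient steps and applications of linear operators. Among the most widely used are the method of Chambolle and Pock [5] and its extensions by Condat [6] and Vũ [16]. Vũ's scheme also admits infimal convolutions in the objective.

For this scheme, Boţ and Csetnek [3] proved a rate of $\mathcal O(1/n)$ for the primal-dual gap at the *averaged* iterates. They transferred it to the objective values under Lipschitz or full-domain assumptions. Ergodic rates under weaker step-size conditions can be found in [7]. The experiments in [3] also follow the *last* iterate, which inherits structure such as sparsity from the proximal steps, but the rate proved there does not apply to it.

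For the last iterate, Davis [8] established the rate $o(n^{-1/2})$. The lower bounds supporting the exponent $1/2$, for this and related methods, are of two kinds. In [10, 11, 12] the problem is chosen after the number of iterations has been fixed. In [4, 9] a single infinite-dimensional problem is used, and slow convergence persists throughout the run. Better last-iterate rates can be obtained by modifying the algorithm (see [15]), which is not our subject.

In the problem treated in [3], the primal and the dual variables interact only through a linear operator. Without it, the algorithm consists of two proximal-gradient methods, whose last iterates have objective error $o(1/n)$ (see [9]). We therefore ask how much coupling is needed to make the last iterate slow, and for how long it can then remain slow.

The answer is given by the rank of the operator. Assume that a saddle point exists and that $1/2<\beta\le(\sqrt6-1)/2$. We prove that each unit of rank allows the gap to exceed $n^{-\beta}$ during at most the fraction
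$$\vartheta(\beta):=\frac{\log(2\beta)}{\log(5-4\beta)}$$
of the run, with time measured by $\log\log n$. No dimension bound, growth condition or strong convergence of the iterates is assumed. Between infinite-dimensional spaces the estimate is sharp for each given operator, whatever its singular values. In particular, rank two already suffices to make the duality gap of the last iterate worse than that of the average, by a power of $n$, at every large iteration.

The upper bound comes from showing that oscillations on different time scales produce diagonally dominant matrices which factor through the linear operator. For the lower bound we prescribe an orbit and then construct functions generating it. This last step is the convex interpolation of [13, 14]. Prescribed orbits of firmly nonexpansive mappings are used in [2].

We fix the notation and the problem in the rest of this section. Section 2 contains the main results and the proof of the upper bound. The extremal problems are constructed in Section 3.

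Our convex-analytic notation follows [1]. In particular, $\Gamma(\mathcal H)$ is the set of proper, convex and lower semicontinuous functions on $\mathcal H$, and $f^*$, $\partial f$, $\operatorname{prox}_f$, $f\Box g$, $\delta_S$ denote the conjugate, subdifferential, proximal mapping, infimal convolution and indicator function. We put $\Delta a_n=a_{n+1}-a_n$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running indices, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $Z\subseteq\mathbb N$, let
$$\overline{\operatorname{dens}}\,Z=\limsup_{N\to\infty}\frac1{\log\log N}\sum_{n\in Z,\ 2\le n\le N}\frac1{n\log n},$$
and define $\underline{\operatorname{dens}}\,Z$ with the lower limit. Both densities of $\mathbb N$ equal $1$.

### 1.1 Problem formulation

We work in the setting of [3].

**Problem 1** *The data are real Hilbert spaces $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$, vectors $z\in\mathcal H$ and $r_i\in\mathcal G_i$, nonzero continuous linear operators $L_i:\mathcal H\to\mathcal G_i$, and functions $f,h\in\Gamma(\mathcal H)$ and $g_i,l_i\in\Gamma(\mathcal G_i)$. The function $h$ has an $\eta^{-1}$-Lipschitz gradient on $\mathcal H$ and $l_i$ is $\nu_i$-strongly convex, where $\eta,\nu_i>0$. Minimize*
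$$P(x)=f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix-r_i)+h(x)-\langle x,z\rangle$$
*and maximize*
$$D(v)=-(f^*\Box h^*)\Big(z-\sum_{i=1}^mL_i^*v_i\Big)-\sum_{i=1}^m\big(g_i^*(v_i)+l_i^*(v_i)+\langle v_i,r_i\rangle\big).$$

Put $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$ and $Lx=(L_1x,\dots,L_mx)$. Each $l_i^*$ has a $\nu_i^{-1}$-Lipschitz gradient, and $g_i\Box l_i=(g_i^*+l_i^*)^*$ (see [1, Theorem 18.15 and Proposition 15.2]). Hence $P=\sup_v\Phi(\cdot,v)$ and $D=\inf_x\Phi(x,\cdot)$ for the Lagrangian
$$\Phi(x,v)=f(x)+h(x)-\langle x,z\rangle+\sum_{i=1}^m\big(\langle L_ix-r_i,v_i\rangle-g_i^*(v_i)-l_i^*(v_i)\big).$$
By a *saddle point* we mean a pair $(\bar x,\bar v)$ with
$$z-L^*\bar v-\nabla h(\bar x)\in\partial f(\bar x),\qquad L_i\bar x-r_i-\nabla l_i^*(\bar v_i)\in\partial g_i^*(\bar v_i),\quad i=1,\dots,m.\tag{1}$$

The algorithm and its convergence are taken from [16], in the form of [3, Theorem 2].

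**Theorem 2** *Assume that Problem 1 has a saddle point, and let $\tau,\sigma_1,\dots,\sigma_m>0$ satisfy*
$$2\min\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_m^{-1}\}\min\{\eta,\nu_1,\dots,\nu_m\}(1-\rho)>1,\qquad\rho:=\Big(\tau\sum_{i=1}^m\sigma_i\|L_i\|^2\Big)^{1/2}.\tag{2}$$
*For every $(x_0,v_0)\in\mathcal H\times\mathcal G$, the sequence defined by*
$$\begin{aligned}x_{n+1}&=\operatorname{prox}_{\tau f}\big[x_n-\tau(L^*v_n+\nabla h(x_n)-z)\big],\\ y_n&=2x_{n+1}-x_n,\\ v_{i,n+1}&=\operatorname{prox}_{\sigma_ig_i^*}\big[v_{i,n}+\sigma_i(L_iy_n-\nabla l_i^*(v_{i,n})-r_i)\big],\quad i=1,\dots,m,\end{aligned}\tag{3}$$
*converges weakly to a saddle point.*

**Remark 3** For $m=1$, $h=0$, $z=0$, $r_1=0$ and $l_1=\delta_{\{0\}}$, we have $P=f+g\circ L$, and (3) is the algorithm of [5]. Since $\eta$ and $\nu_1$ are then arbitrary, (2) reduces to $\tau\sigma\|L\|^2<1$.

**Remark 4** The rank of $L$ is finite if $\mathcal H$ or $\mathcal G$ is finite-dimensional, which are the cases (d1) and (d2) of [3, Theorem 9]. It can also be finite when both spaces are infinite-dimensional, as for an integral operator with a degenerate kernel. Since $f$ and the $g_i$ are arbitrary, the iterates then need not lie in any finite-dimensional subspace.

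## 2 Convergence rate

For nonempty sets $B_1\subseteq\mathcal H$ and $B_2\subseteq\mathcal G$, the restricted primal-dual gap of [3, 5] is
$$\operatorname{Gap}_{B_1,B_2}(x,v)=\sup_{v'\in B_2}\Phi(x,v')-\inf_{x'\in B_1}\Phi(x',v).$$
The function $\vartheta$ is strictly increasing on $(1/2,3/4]$ and tends to $0$ as $\beta\downarrow1/2$. It equals $1/2$ at $\beta=(\sqrt6-1)/2$.

Our first main result is the upper bound.

**Theorem 5** *Under the assumptions of Theorem 2, let $L$ have finite rank $d$ and let $1/2<\beta\le(\sqrt6-1)/2$. Every sequence generated by (3) has the following properties:*

*(a) if $B_1\subseteq\mathcal H$ and $B_2\subseteq\mathcal G$ are nonempty and bounded, then*
$$\overline{\operatorname{dens}}\,\{n:\operatorname{Gap}_{B_1,B_2}(x_n,v_n)>n^{-\beta}\}\le d\,\vartheta(\beta);$$

*(b) if $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for all $i$, then*
$$\overline{\operatorname{dens}}\,\{n:P(x_n)-\min P>n^{-\beta}\}\le d\,\vartheta(\beta).$$

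The second is its converse.

**Theorem 6** *Let $\mathcal H$ and $\mathcal G$ be infinite-dimensional, let $d\ge1$ be an integer, and let $L:\mathcal H\to\mathcal G$ be any continuous linear operator of rank at least $d$. Let $\tau,\sigma>0$ with $\tau\sigma\|L\|^2<1$, let $1/2<\beta\le3/4$ and let $\delta>0$. In the setting of Remark 3 there are $f\in\Gamma(\mathcal H)$, $g\in\Gamma(\mathcal G)$ and a starting point such that $\operatorname{dom}f$ and $\operatorname{dom}g^*$ are bounded, a saddle point exists, and:*

*(a) $\underline{\operatorname{dens}}\,\{n:P(x_n)-\min P>n^{-\beta}\}\ge\min\{1,d\,\vartheta(\beta)\}-\delta$;*

*(b) if $d\,\vartheta(\beta)>1$, then $P(x_n)-D(v_n)>n^{-\beta}$ for all large $n$, and $P(x_n)-\min P>n^{-\beta}$ for all $n$ outside a set of natural density zero.*

In these problems $g$ is Lipschitz continuous and
$$P(x_n)-\min P\le P(x_n)-D(v_n)=\operatorname{Gap}_{\operatorname{dom}f,\operatorname{dom}g^*}(x_n,v_n).$$
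Thus both parts of Theorem 5 are sharp. On the same problems the averaged iterates have duality gap $\mathcal O(1/n)$, by [3, Theorem 9 and Remark 10].

For $d\ge2$, let $\beta_d$ be the solution of $d\,\vartheta(\beta)=1$, that is, the positive root of
$$(2\beta)^d+4\beta=5,$$
and put $\beta_\infty=1/2$. Then
$$\beta_2=\frac{\sqrt6-1}2\approx0.725,\qquad\beta_3\approx0.664,\qquad\beta_4\approx0.628,\qquad\beta_d=\frac12+\frac{\log3}{2d}+\mathcal O(d^{-2}).$$

**Corollary 7** *Let $\mathcal H$ and $\mathcal G$ be infinite-dimensional, let $L$ have rank $d\in\{2,3,\dots,\infty\}$, and let $\tau\sigma\|L\|^2<1$. Consider the problems of Remark 3 that have a saddle point and for which $\operatorname{dom}f$ and $\operatorname{dom}g^*$ are bounded.*

*(a) If $\beta<\beta_d$, then $\liminf_n n^\beta(P(x_n)-D(v_n))=0$ for every such problem and every starting point.*

*(b) If $\beta>\beta_d$, then $n^\beta(P(x_n)-D(v_n))\to+\infty$ for some such problem and some starting point.*

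**Proof.** For finite $d$, apply Theorem 5(a), respectively Theorem 6(b), with an exponent strictly between $\beta$ and $\beta_d$ and close to $\beta_d$. For $d=\infty$, part (a) follows from the rate $o(n^{-1/2})$, which is also a consequence of Lemma 8(i) and (ii) below. Part (b) follows from Theorem 6(b) with a sufficiently large finite $d$. ■

To prepare the proof of Theorem 5 we normalize the problem. Substitute $x=\bar x+\sqrt\tau\,\tilde x$ and $v_i=\bar v_i+\sqrt{\sigma_i}\,\tilde v_i$. From $f$, $h$, $\sum g_i^*$ and $\sum l_i^*$ subtract their affine tangents at the saddle point, using the subgradients in (1). After dropping the tildes we have, up to an additive constant,
$$\Phi(x,v)=f_1(x)+h_1(x)+\langle Lx,v\rangle-f_2(v)-h_2(v).$$
The four functions are convex, nonnegative and zero at the origin. All step sizes equal $1$. The new operator has the same rank and satisfies $\|L\|\le\rho$. By (2), the gradients of $h_1$ and $h_2$ have a common Lipschitz constant $C_0<2(1-\rho)$.

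For $w=(x,v)$ put
$$F(w)=f_1(x)+f_2(v),\quad H(w)=h_1(x)+h_2(v),\quad Uw=(L^*v,-Lx),\quad Qw=(x-L^*v,\,v-Lx).$$
The operator $U$ is skew, and $Q\succeq(1-\rho)\operatorname{Id}$ defines the metric $\langle\cdot,\cdot\rangle_Q=\langle Q\,\cdot,\cdot\rangle$ used in [6, 16]. Let $w_n=(x_n,v_n)$, $R_n=\|w_n-w_{n-1}\|_Q$ and
$$p_n=x_{n-1}-x_n-L^*v_{n-1},\qquad q_n=v_{n-1}-v_n+L(2x_n-x_{n-1}).\tag{4}$$
The algorithm becomes
$$(p_n,q_n)=Q(w_{n-1}-w_n)-Uw_n=F'_n+\nabla H(w_{n-1}),\qquad F_n'\in\partial F(w_n).\tag{5}$$

The first two parts of the next lemma are standard (compare [8, 9]). The third is what allows us to compare distant parts of the orbit.

**Lemma 8** *For the normalized iteration the following hold.*

*(i) The sequence $(w_n)$ is bounded, $(R_n)$ is nonincreasing and square summable, and $\sum_{n\ge N}\|\Delta^2w_n\|^2\lesssim R_N^2$.*

*(ii) $\Phi(x_n,v)-\Phi(x,v_n)\lesssim R_n\|w_n-(x,v)\|$ for all $n\ge1$ and all $(x,v)$.*

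*(iii) There is a constant $C$ such that, for every $k\in\mathbb Z$,*
$$\sum_{s,t\ge2,\ s-t=k}\big(|\langle p_s,x_t\rangle|+|\langle q_s,v_t\rangle|\big)\le C.$$

**Proof.** (i) Let $(\tilde w_n)$ be a second orbit. Put $\delta_n=w_n-\tilde w_n$ and $G_n=\nabla H(w_n)-\nabla H(\tilde w_n)$. By (5),
$$\|\delta_n\|_Q^2-\|\delta_{n+1}\|_Q^2=\|\Delta\delta_n\|_Q^2+2\langle F'_{n+1}-\tilde F'_{n+1},\delta_{n+1}\rangle+2\langle G_n,\delta_n\rangle+2\langle G_n,\Delta\delta_n\rangle.$$
Choose $a\in(0,1)$ with $C_0/(2a)<1-\rho$. The Baillon–Haddad inequality $\|G_n\|^2\le C_0\langle G_n,\delta_n\rangle$ gives
$$2|\langle G_n,\Delta\delta_n\rangle|\le2a\langle G_n,\delta_n\rangle+\frac{C_0}{2a}\|\Delta\delta_n\|^2.$$
Consequently,
$$\|\Delta\delta_n\|^2+\langle F'_{n+1}-\tilde F'_{n+1},\delta_{n+1}\rangle+\langle G_n,\delta_n\rangle\lesssim\|\delta_n\|_Q^2-\|\delta_{n+1}\|_Q^2,$$
and the three terms on the left are nonnegative. The choices $\tilde w_n=0$ and $\tilde w_n=w_{n+1}$ prove (i). The first choice also shows that
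$$\varepsilon_n:=\langle F'_n+\nabla H(w_n),w_n\rangle$$
is nonnegative and summable.

(ii) The vector
$$F_n'+\nabla H(w_n)+Uw_n=Q(w_{n-1}-w_n)+\nabla H(w_n)-\nabla H(w_{n-1})$$
has norm $\lesssim R_n$. Its components are subgradients of $\Phi(\cdot,v_n)$ at $x_n$ and of $-\Phi(x_n,\cdot)$ at $v_n$. Add the two subgradient inequalities.

(iii) Suppose that $\psi\ge0$ is convex, $\psi(0)=0$, $a^*\in\partial\psi(a)$ and $b^*\in\partial\psi(b)$. Then
$$\langle a^*,b\rangle\le\langle a^*,a\rangle+\psi(b)\le\langle a^*,a\rangle+\langle b^*,b\rangle.$$
Applying this to $f_1,h_1,f_2,h_2$, we see that $\langle p_s,x_t\rangle$ and $\langle q_s,v_t\rangle$ are both at most $\varepsilon_{s-1}+\varepsilon_s+\varepsilon_t$. Their positive parts therefore have uniformly bounded sums along the diagonals $s-t=k$. Since $U$ is skew, (5) also gives
$$\begin{aligned}&\langle p_s,x_t\rangle+\langle q_s,v_t\rangle+\langle p_t,x_s\rangle+\langle q_t,v_s\rangle\\&\qquad=\langle w_{s-1},w_{t-1}\rangle_Q-\langle w_s,w_t\rangle_Q-\langle\Delta w_{s-1},\Delta w_{t-1}\rangle_Q.\end{aligned}$$
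By (i), the partial sums of the right-hand side along any diagonal are uniformly bounded. Hence the negative parts have uniformly bounded sums as well. ■

**Proof of Theorem 5.** By Lemma 8(ii), the gap in (a) is $\lesssim R_n$.

In case (b), the functions $g_i\Box l_i$ are finite, convex and continuous, so their subdifferentials are nonempty and bounded on compact sets. The sequence $(Lx_n)$ is relatively compact because $L$ has finite rank. Thus $\Phi(x_n,\cdot)$ has maximizers $\check v_n$ that form a bounded sequence. In the normalized variables, the objective error is at most $\Phi(x_n,\check v_n)-\Phi(0,v_n)\lesssim R_n$.

It is therefore enough to treat $Z=\{n:R_n\ge cn^{-\beta}\}$ for an arbitrary $c>0$. We will prove that, for every $\Gamma>1$,
$$\limsup_{X\to\infty}\sum_{n\in Z,\ X<n\le X^\Gamma}\frac1{n\log n}\le d\,\vartheta(\beta)\log(3\Gamma).\tag{6}$$
Summing over $X=\exp(\Gamma^k)$, $k\ge0$, then gives $\overline{\operatorname{dens}}\,Z\le d\,\vartheta(\beta)\log(3\Gamma)/\log\Gamma$, and the theorem follows as $\Gamma\to\infty$.

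*Step 1: passing to a logarithmic scale.* Let $X\to\infty$ along a sequence realizing the upper limit in (6). The functions
$$\varphi_X(t)=\min\Big\{\Gamma,\ -\frac{\log R_{\lceil X^t\rceil}}{\log X}\Big\},\qquad1\le t\le\Gamma,$$
are nondecreasing and uniformly bounded. By Helly's selection theorem we may assume that they converge pointwise to a nondecreasing function $\varphi$.

Let $\mu$ be the measure $dt/t$. Let $E$ be the set of continuity points $t\in(1,\Gamma)$ of $\varphi$ with $\varphi(t)\le\beta t$. The sum in (6) is at most
$$\mu\{t\in[1,\Gamma]:\lceil X^t\rceil\in Z\}+o(1).$$
If $\lceil X^t\rceil\in Z$ for infinitely many $X$, then $\varphi(t)\le\beta t$. By Fatou's lemma, the left-hand side of (6) is at most $\mu(E)$. We may assume $E\ne\emptyset$, and we fix a countable dense subset $E_0$ of $E$.

*Step 2: selecting a time scale.* Let $t\in E_0$ and $N=\lceil X^t\rceil$. Continuity of $\varphi$ at $t$ shows that $R_N$ and $R_{2N+1}$ are both $X^{-\varphi(t)+o(1)}$. For an integer $K\ge1$ define two filters acting on sequences:
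$$T_1a_n=a_{n+2K}-2a_{n+K}+a_n,\qquad T_2a_n=\frac1K\sum_{i=0}^{K-1}(a_{n+K+i}-a_{n+i}).$$
They satisfy $T_2\Delta=T_1/K$. For $T\in\{T_1,T_2\}$ and $n\ge N$ we have
$$\|Tw_n\|+\|Ty_n\|\lesssim KR_N,\qquad\|T\Delta w_n\|\lesssim R_N.\tag{7}$$

If $K_0$ is the largest power of two not exceeding $N$, telescoping gives
$$\Delta w_n=\frac{w_{n+2K_0}-w_n}{2K_0}-\sum_{K=1,2,4,\dots,K_0}\frac{w_{n+2K}-2w_{n+K}+w_n}{2K}.$$
For $N<n\le2N$ the left-hand side has norm at least $R_{2N+1}/2$. The first term on the right is $\mathcal O(1/N)=o(R_{2N+1})$, and the sum has $\mathcal O(\log N)$ terms. Hence there is $K\le N$ with
$$\frac1N\sum_{N<n\le2N}\|T_1w_n\|\ge KR_NX^{-o(1)}.\tag{8}$$

The mean in (8) is bounded. It is also $\lesssim K^2R_N/\sqrt N$, by Lemma 8(i) and the identity $T_1w_n=\sum_{0\le i,j<K}\Delta^2w_{n+i+j}$. After a diagonal extraction we may therefore assume that, for every $t\in E_0$,
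$$K=X^{\kappa(t)+o(1)},\qquad t/2\le\kappa(t)\le\beta t.\tag{9}$$

We associate with $t$ the open interval
$$J(t)=\big(2\beta t-\kappa(t),\ 2(1-\beta)t+\kappa(t)\big).$$
Since $1/2<\beta<3/4$, it follows from (9) that
$$t\in\big((2\beta-\tfrac12)t,\ (\tfrac52-2\beta)t\big)\subseteq J(t)\subseteq(t/2,\ 3t/2).\tag{10}$$

*Step 3: using the rank.* We claim that
$$t_0,\dots,t_d\in E_0\ \text{ and }\ \kappa(t_0),\dots,\kappa(t_d)\text{ pairwise distinct}\quad\Longrightarrow\quad\bigcap_{i=0}^dJ(t_i)=\emptyset.\tag{11}$$

By (4), $Ly_n=\Delta v_n+q_{n+1}$ and $L^*v_n=-\Delta x_n-p_{n+1}$. Thus, for filters $T,T'$ of any two scales,
$$\begin{aligned}\langle Tv_n,LT'y_{n'}\rangle&=\langle Tv_n,T'\Delta v_{n'}\rangle+\langle Tv_n,T'q_{n'+1}\rangle\\&=-\langle T\Delta x_n,T'y_{n'}\rangle-\langle Tp_{n+1},T'y_{n'}\rangle.\end{aligned}\tag{12}$$
We call the last term in each line a remainder. A filter is a linear combination of shifts whose coefficients have absolute sum at most $4$. By Lemma 8(iii), the absolute values of the remainders have sums along the diagonals that are bounded independently of the scales.

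Suppose that (11) fails. Denote by $N_i$, $K_i$, $T^i_1$, $T^i_2$ the objects belonging to $t_i$, and put $A_i=\sqrt{K_i}\,R_{N_i}$. Choose integers $n_i\in(N_i,2N_i]$ independently and uniformly at random. A remainder at $(n_i,n_j)$ has expected absolute value $\lesssim1/\min\{N_i,N_j\}$. For $i=j$ this uses a single diagonal. For $i\ne j$ it follows because the rectangle of indices meets fewer than $N_i+N_j$ diagonals.

Let $i\ne j$ and $a,b\in\{1,2\}$. In (12), use the line in which $\Delta$ falls on the filter of larger scale. By (7),
$$\mathbb E\,\frac{|\langle T_a^iv_{n_i},LT_b^jy_{n_j}\rangle|}{A_iA_j}\lesssim\frac{\min\{K_i,K_j\}}{\sqrt{K_iK_j}}+\frac1{A_iA_j\min\{N_i,N_j\}}.\tag{13}$$
The first term is bounded by a negative power of $X$, because $\kappa(t_i)\ne\kappa(t_j)$. If $t_i<t_j$, the second is at most $X^{e+o(1)}$, where
$$2e=\big(2\beta t_j-\kappa(t_j)\big)-\big(2(1-\beta)t_i+\kappa(t_i)\big).$$
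This number is negative because $J(t_i)$ meets $J(t_j)$. The case $t_i>t_j$ is symmetric.

For $i=j$ we suppress the index. From (12), $T_2\Delta=T_1/K$ and $y_n=x_n+2\Delta x_n$ we obtain
$$\langle T_1v_n,LT_2y_n\rangle-\langle T_2v_n,LT_1y_n\rangle=\frac{\|T_1w_n\|^2}K+\mathcal O(R_N^2)+\text{remainders}.\tag{14}$$
After division by $KR_N^2$, the error terms have expected absolute value $\lesssim1/K+1/(NKR_N^2)$. This is again bounded by a negative power of $X$, since $NKR_N^2\ge X^{(3/2-2\beta)t-o(1)}$.

By Markov's inequality there is $\delta_0>0$ such that, outside an event of probability $\mathcal O(X^{-\delta_0})$, all the quotients under the expectation in (13) and all the normalized errors in (14) are at most $X^{-\delta_0}$. On the other hand, (7), (8) and independence show that, with probability at least $X^{-o(1)}$,
$$\|T_1^iw_{n_i}\|\ge K_iR_{N_i}X^{-o(1)}\qquad\text{for all }i.$$
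For large $X$, some choice of the $n_i$ has both properties.

By (14) we can then select $(a_i,b_i)\in\{(1,2),(2,1)\}$ such that the matrix
$$\left(\frac{\langle T^i_{a_i}v_{n_i},\,LT^j_{b_j}y_{n_j}\rangle}{A_iA_j}\right)_{0\le i,j\le d}$$
has diagonal entries of modulus at least $X^{-o(1)}$. Its other entries have modulus at most $X^{-\delta_0}$. It is therefore strictly diagonally dominant and has rank $d+1$. This is impossible, since it factors through $L$. Thus (11) holds.

*Step 4: counting.* By (10), there is a finite set that meets every $J(t)$. Hence (11) implies that $\kappa$ takes only finitely many values. For each value $k$, let $E_k$ be the closure of $\kappa^{-1}(k)$ and put $O_k=\bigcup_{\kappa(t)=k}J(t)$. Then $E\subseteq\bigcup_kE_k$, and (10) and (11) give
$$\sum_k\mu(O_k)\le d\,\mu\big((1/2,\,3\Gamma/2)\big)=d\log(3\Gamma).\tag{15}$$

Let $t^-=\min E_k$, $t^+=\max E_k$ and $\lambda=t^+/t^-$. By (9), $\lambda t^-/2\le k\le\beta t^-$, so $1\le\lambda\le2\beta$. The set $O_k$ contains the three disjoint sets
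$$\big((2\beta-\lambda/2)t^-,\ t^-\big),\qquad E_k,\qquad\big(t^+,\ (5/2-2\beta)t^+\big).$$
Consequently,
$$\mu(O_k)\ge\mu(E_k)+\log\frac{5-4\beta}{4\beta-\lambda}.$$

Put $\theta=1/\vartheta(\beta)$. Our assumption on $\beta$ means that $\theta\ge2$, so $\lambda\mapsto\lambda^{\theta-1}(4\beta-\lambda)$ is nondecreasing on $[1,2\beta]$. Its value at $2\beta$ is $(2\beta)^\theta=5-4\beta$. Hence
$$\lambda^{\theta-1}(4\beta-\lambda)\le5-4\beta\qquad(1\le\lambda\le2\beta).\tag{16}$$
It follows that
$$\mu(O_k)\ge\mu(E_k)+(\theta-1)\log\lambda\ge\theta\,\mu(E_k).$$
Together with (15), this gives $\mu(E)\le d\,\vartheta(\beta)\log(3\Gamma)$, which proves (6). ■

**Remark 9** Since $\vartheta(\beta)\to0$ as $\beta\downarrow1/2$, for finite rank the gap can be as large as $n^{-1/2-o(1)}$ only on a set with $\overline{\operatorname{dens}}=0$. Estimate (6) also locates the good iterations. If, in Theorem 5, $d\,\vartheta(\beta)\log(3\Gamma)<\log\Gamma$, then every interval $(X,X^\Gamma]$ with $X$ large contains an $n$ at which the gap is at most $n^{-\beta}$.

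**Remark 10** For rank one, Theorems 5 and 6 determine the optimal density when $\beta\le(\sqrt6-1)/2$, but we do not determine the critical exponent of Corollary 7. It is at least $3/4$. Indeed, the proof above uses only $1/2<\beta<3/4$ and (16), and for each such $\beta$ inequality (16) holds with some $\theta>1$. We also make no sharpness claim when $\mathcal H$ or $\mathcal G$ is finite-dimensional.

## 3 Construction of extremal problems

We now prove Theorem 6. After the rescaling used in Section 2, we may assume $\tau=\sigma=1$ and $\|L\|<1$. One unit of rank will carry a succession of ever slower oscillations, and $d$ such successions will be interlaced. Throughout this section, $\alpha\in(1/2,3/4)$ is fixed.

### 3.1 A damped planar oscillation

**Lemma 11** *Let $\omega>0$ be sufficiently small. Suppose that $\zeta_n=\xi_n+\mathrm i\xi_n'$ satisfies $0<a:=|\zeta_0|\le1$ and*
$$\big(1+|\omega\xi_n|^{1/\alpha}\big)\xi_n=\xi_{n-1}-\omega\xi'_{n-1},\qquad\xi_n'=\xi'_{n-1}+\omega(2\xi_n-\xi_{n-1}).\tag{17}$$
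*Then, with constants depending only on $\alpha$:*

*(i) $|\zeta_n|\le2ae^{-\omega^2n/4}$ and $|\Delta\zeta_n|\lesssim a\omega$, and at each step $\arg\zeta_n$ increases by an amount in $[\omega/2,2\omega]$;*

*(ii) $\omega|\zeta_n|\lesssim\big((a\omega)^{-1/\alpha}+n\big)^{-\alpha}$ for all $n$, and the reverse estimate holds for $n\le\omega^{-2}$.*

**Proof.** Put $V(\xi+\mathrm i\xi')=\xi^2+\xi'^2-2\omega\xi\xi'$ and $V_n=V(\zeta_n)$, so that $V_n=(1+\mathcal O(\omega))|\zeta_n|^2$. A direct computation from (17) gives
$$V_{n-1}-V_n=2|\omega\xi_n|^{1/\alpha}\xi_n^2+V(\zeta_n-\zeta_{n-1}).\tag{18}$$
In particular $|\zeta_n|\le2a$, and (17) yields
$$\zeta_n=\big(1+\mathrm i\omega+\mathcal O(\omega^{1/\alpha})\big)\zeta_{n-1}.$$
The last term of (18) thus lies between $\omega^2V_{n-1}/2$ and $2\omega^2V_{n-1}$. These facts prove (i).

Let $Y_n=(\omega^2V_n)^{-1/(2\alpha)}$. The ratio $V_n/V_{n-1}$ is close to $1$, so (18) gives
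$$Y_n-Y_{n-1}\asymp|\cos\arg\zeta_n|^{2+1/\alpha}+\omega^2Y_{n-1}.$$
The discrete Gronwall inequality shows that $Y_n\lesssim Y_0+n$ for $n\le\omega^{-2}$. By the statement on the argument in (i), we also have $Y_n\ge cn-C/\omega$ for some constants $c,C>0$. Finally, $Y_n\ge Y_0\asymp(a\omega)^{-1/\alpha}\ge1/\omega$. Hence $Y_0+n\lesssim Y_n$ for all $n$, and (ii) follows. ■

### 3.2 Using one unit of rank

Suppose that we are given orthonormal systems $u_*,u_c,u_0,u_1,\dots$ in $\mathcal H$ and $u'_*,u'_c,u'_0,u'_1,\dots$ in $\mathcal G$. Assume that $\langle Lu_*,u_*'\rangle=\ell>0$ and that $\langle Lu,u'\rangle=0$ for every other pair of vectors from the two systems.

Fix $\Lambda>5-4\alpha$ and $0<\varepsilon<\min\{1/4,(\Lambda-5+4\alpha)/6\}$. Let $M$ be sufficiently large. Put $S_0=0$ and $S_j=2^{\lceil M\Lambda^j\rceil}$ for $j\ge1$, so that
$$S_j^{5-4\alpha+6\varepsilon}\le S_{j+1}\le2S_j^\Lambda\qquad(j\ge1).$$
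For $j\ge0$, let $I_j$ be the set of integers in $(S_j,S_{j+1}]$, and define
$$\omega_j=S_{j+1}^{-1/2+\varepsilon},\qquad a_j=S_{j+1}^{-\varepsilon},\qquad b_j=a_j\sqrt{\omega_j}.$$
These three sequences decrease faster than geometrically. For $j\ge1$ they satisfy
$$b_j^2\le a_j\omega_j=S_{j+1}^{-1/2}\le S_j^{-1-2\varepsilon},\qquad b_j\le\sqrt{\omega_{j-1}}\,S_j^{\alpha-1-2\varepsilon}.\tag{19}$$

Define unit vectors $e_j=\sqrt{\omega_j/\ell}\,u_*+\sqrt{1-\omega_j/\ell}\,u_j$, and define $e_j'$ by the same formula with primes. Then
$$\langle Le_j,e_i'\rangle=\sqrt{\omega_i\omega_j}\quad\text{for all }i,j,\qquad\langle e_i,e_j\rangle=\langle e_i',e_j'\rangle=\frac{\sqrt{\omega_i\omega_j}}\ell\quad\text{for }i\ne j.\tag{20}$$
Put $c_j=\sum_{k>j}a_ke_k'$. Let $\psi_j\in\Gamma(\mathcal H)$ be $+\infty$ outside $\mathbb Re_j$, with
$$\psi_j(\xi e_j)=\frac{\omega_j^{1/\alpha}|\xi|^{2+1/\alpha}}{2+1/\alpha}-\xi\langle c_j,Le_j\rangle.$$

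We first run the algorithm with functions that depend on time. Start from $x_0=0$ and $v_0=c_0$. For $n\in I_j$, let
$$x_n=\operatorname{prox}_{\psi_j}(x_{n-1}-L^*v_{n-1}),$$
and let $v_n$ be the projection of $v_{n-1}+L(2x_n-x_{n-1})$ onto the line $c_j+\mathbb Re_j'$. With the notation (4), we have for $n\in I_j$
$$x_n=\xi_ne_j,\qquad v_n=c_j+\xi'_ne_j',\qquad p_n\in\partial\psi_j(x_n),\qquad q_n\perp e_j'.$$
The numbers $\zeta_n=\xi_n+\mathrm i\xi'_n$ vanish on $I_0$. They obey (17) with $\omega=\omega_j$ whenever $n-1,n\in I_j$.

Let $j\ge1$ and suppose that $|\zeta_{S_j}|\le1/S_{j+1}$, which is true for $j=1$. Since $c_{j-1}=c_j+a_je_j'$, the first step in $I_j$ gives
$$|\xi_{S_j+1}|\le2a_j\omega_j,\qquad a_j/2\le|\zeta_{S_j+1}|\le2a_j.$$
We apply Lemma 11 from the index $S_j+1$ onwards, noting that $(a_j\omega_j)^{-1/\alpha}=S_{j+1}^{1/(2\alpha)}>S_j+1$. For $n\in I_j$ we obtain
$$|\zeta_n|\lesssim a_j,\qquad\omega_j|\zeta_n|\lesssim n^{-\alpha},\qquad|\xi_n|\lesssim a_j\omega_j(n-S_j),\tag{21}$$
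$$\omega_j|\zeta_n|\asymp n^{-\alpha}\qquad\text{if }\ S_{j+1}^{1/(2\alpha)}\le n\le S_{j+1}^{1-2\varepsilon},\tag{22}$$
$$|\zeta_n|\le\exp(-S_{j+1}^{2\varepsilon}/64)\le1/S_{j+2}\qquad\text{if }\ n\ge S_{j+1}/8.\tag{23}$$
The last estimate closes the induction on $j$.

For $n\in I_i$ introduce the majorant
$$\mu_n=\begin{cases}\min\{b_i,\ n^{-\alpha}/\sqrt{\omega_i}\},&n\le S_{i+1}/8,\\ \sqrt{\omega_i}/S_{i+2},&n>S_{i+1}/8.\end{cases}$$
Then $\sqrt{\omega_i}\,|\zeta_n|\lesssim\mu_n\le b_i$. The same bound holds for $\zeta_{n-1}$ if $n-1\in I_i$. By (19),
$$(\mu_n+b_{i+1})b_{i+1}\le2n^{-1-2\varepsilon},\qquad\text{and}\qquad\mu_nb_{i+1}\le S_{i+1}^{-2-2\varepsilon}\ \text{ if }n>S_{i+1}/8.\tag{24}$$

We also have
$$|\langle p_s+L^*c_i,e_k\rangle|+|\langle q_s,e_k'\rangle|\lesssim\sqrt{\omega_k}\,\mu_s\qquad(s\in I_i,\ k\ne i).\tag{25}$$
For $i=0$ the left-hand side is zero. If $s-1\in I_i$, the estimate follows from (20) and the formulas
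$$p_s+L^*c_i=(\xi_{s-1}-\xi_s)e_i-\xi'_{s-1}L^*e_i',\qquad q_s=(\xi'_{s-1}-\xi_s')e_i'+(2\xi_s-\xi_{s-1})Le_i.$$
If $s=S_i+1$ with $i\ge1$, then $\mu_s=b_i$. The same formulas hold with $(\xi_{s-1},\xi'_{s-1})$ replaced by $(0,a_i)$, up to multiples of $e_{i-1}$, $L^*e'_{i-1}$, $e'_{i-1}$ and $Le_{i-1}$ with coefficients of modulus at most $1/S_{i+1}$. These terms are covered by (20) and the inequality $1/S_{i+1}\le\sqrt{\omega_{i-1}}\,b_i$.

We now remove the dependence on time by adding, in each space, a coordinate that serves as a clock. For a constant $A>0$ put
$$\gamma_n=A\,2^{-(1+\varepsilon)\lceil\log_2n\rceil},\qquad\theta_n=\sum_{k>n}\gamma_k,$$
$$\chi(\theta)=\sum_{S=1,2,4,\dots}(\gamma_S-\gamma_{S+1})\Big(\theta-\frac{\theta_S+\theta_{S+1}}2\Big)_+.$$
The function $\chi$ is convex, $\chi(0)=0$ and $\chi'(\theta_n)=\gamma_n=\theta_{n-1}-\theta_n$. Let
$$W(s,t)=\chi(\theta_t)-\chi(\theta_s)-\gamma_s(\theta_t-\theta_s)\ge0.$$
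If $S$ is a power of two with $\min\{s,t\}\le S<\max\{s,t\}$, its summand contributes $(\gamma_S-\gamma_{S+1})\,|\theta_t-(\theta_S+\theta_{S+1})/2|$ to $W(s,t)$. Therefore
$$W(s,t)\ge\frac{A^2}{16}\,S^{-2-2\varepsilon}\min\{S,\ |t-S-\tfrac12|\}.\tag{26}$$
Choosing $S\in[2n,4n)$, we find an absolute constant $c>0$ such that
$$W(s,t)\ge cA^2n^{-1-2\varepsilon}\qquad\text{if }n=\min\{s,t\}\text{ and }\max\{s,t\}>8n.\tag{27}$$

Put $\hat x_n=x_n+\theta_nu_c$ and $\hat v_n=v_n+\theta_nu_c'$, and let $\hat p_n,\hat q_n$ be the vectors (4) formed from these sequences. All four sequences tend to zero. Tested against vectors of the two given systems, $\hat p_n$ acts as $p_n+\gamma_nu_c$ and $\hat q_n$ acts as $q_n+\gamma_nu_c'$. Moreover, $p_n\perp u_c$ and $q_n\perp u'_c$. Define
$$\hat f(x)=\sup_{i\ge0,\ s\in I_i}\big\{\psi_i(x_s)+\chi(\theta_s)+\langle\hat p_s,x-\hat x_s\rangle\big\},\qquad\hat k(v)=\sup_{s\ge1}\big\{\chi(\theta_s)+\langle\hat q_s,v-\hat v_s\rangle\big\}.$$
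These functions are convex and Lipschitz continuous on $\mathcal H$ and $\mathcal G$, respectively.

**Lemma 12** *If $A$ is sufficiently large, then:*

*(i) $\hat p_n\in\partial\hat f(\hat x_n)$ and $\hat q_n\in\partial\hat k(\hat v_n)$ for all $n\ge1$, and both functions are nonnegative and vanish at $0$;*

*(ii) $\hat f(\pm a_je_j)\lesssim b_jb_{j+1}$ and $\hat k(\pm a_je_j')\lesssim b_jb_{j+1}$ for all $j\ge1$.*

**Proof.** The implicit constants in this proof do not depend on $A$.

(i) We show that, at $\hat x_t$ and $\hat v_t$, the suprema are attained for $s=t$. For $s\in I_i$ and $t\in I_j$, this amounts to showing that
$$D_1=\psi_i(x_s)+\langle p_s,x_t-x_s\rangle-\psi_j(x_t)\qquad\text{and}\qquad D_2=\langle q_s,v_t-v_s\rangle$$
are at most $W(s,t)$. If $i=j$, then $D_1\le0$ and $D_2=0$.

Let $i\ne j$, and put $i_0=\min\{i,j\}$, $n=\min\{s,t\}$, $S=S_{i_0+1}$ and $b=b_{i_0+1}$. We have $\psi_i(x_s)-\langle p_s,x_s\rangle\le\psi_i(0)=0$ and $\psi_j(x_t)\ge-\langle c_j,Lx_t\rangle$. Together with (20) and (25), this gives
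$$D_1\le\langle p_s+L^*c_j,x_t\rangle\lesssim\sqrt{\omega_j}\,|\xi_t|\,(\mu_s+b).$$
Expanding $v_t-v_s$ in the vectors $e'_k$ and using $q_s\perp e_i'$, we get
$$D_2\lesssim\mu_s\Big(\mu_t+\sum_{i_0<k\le\max\{i,j\},\ k\ne i}b_k\Big).$$
Note also that $\mu_{\max\{s,t\}}\le b$.

If $\max\{s,t\}>8n$, then $D_1,D_2\lesssim(\mu_n+b)b\lesssim n^{-1-2\varepsilon}$ by (24). For large $A$, (27) gives the claim.

If $\max\{s,t\}\le8n$, then $n>S/8$, $|i-j|=1$ and $t\le8S$. For $t<s$ the sum in the bound for $D_2$ is empty, so
$$D_1,D_2\lesssim\mu_nb\le S^{-2-2\varepsilon}.$$
For $s<t$ we again have $D_2\lesssim\mu_nb$. In this case $b=b_j$, and (19), (21) and (24) give
$$D_1\lesssim\mu_nb+(a_j\omega_j)^2(t-S)\lesssim S^{-2-2\varepsilon}(t-S).$$
In both situations (26) gives the claim for large $A$.

The subgradient inclusions follow, and so do the limits $\hat f(\hat x_t)\to0$ and $\hat k(\hat v_t)\to0$. Hence both functions vanish at $0$. Letting $s\to\infty$ in their definitions shows that they are nonnegative.

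(ii) Letting $t\to\infty$ in (27) gives $\chi(\theta_s)-\gamma_s\theta_s\le-cA^2s^{-1-2\varepsilon}$. The term with index $s\in I_i$ in $\hat f(\pm a_je_j)$ is therefore at most
$$a_j|\langle p_s,e_j\rangle|-cA^2s^{-1-2\varepsilon}.$$
The corresponding term in $\hat k(\pm a_je'_j)$ is at most
$$a_j|\langle q_s,e_j'\rangle|+|\langle q_s,c_i\rangle|-cA^2s^{-1-2\varepsilon}.$$
By (24) and (25), $|\langle q_s,c_i\rangle|\lesssim\mu_sb_{i+1}\lesssim s^{-1-2\varepsilon}$.

If $i\ne j$, the two terms with the factor $a_j$ are $\lesssim b_j(\mu_s+b_{i+1})$. This is $\lesssim s^{-1-2\varepsilon}$ for $i<j$ and $\lesssim b_jb_{j+1}$ for $i>j$.

If $i=j$, then $\langle q_s,e_j'\rangle=0$ and $\langle p_s,e_j\rangle=|\omega_j\xi_s|^{1/\alpha}\xi_s-\langle c_j,Le_j\rangle$. By (21),
$$a_j|\langle p_s,e_j\rangle|\lesssim a_j^2/s+b_jb_{j+1}\le s^{-1-2\varepsilon}+b_jb_{j+1}.$$
For large $A$ all multiples of $s^{-1-2\varepsilon}$ are absorbed, and (ii) follows. ■

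### 3.3 Interlacing the oscillations

**Proof of Theorem 6.** Choose $\alpha\in(1/2,\beta)$ close to $\beta$, then $\Lambda>5-4\alpha$ close to $5-4\alpha$, and then a small $\varepsilon>0$ as in Section 3.2. We can arrange that $\alpha+3\varepsilon<\beta$ and
$$\varrho:=\frac{d\log\big(2\alpha(1-2\varepsilon)\big)}{\log\Lambda}>\max\{0,\ d\,\vartheta(\beta)-\delta\}.$$
If $d\,\vartheta(\beta)>1$, we also arrange that $\varrho>1$. Put $\lambda=\Lambda^{1/d}$.

*The problem.* Take a $d$-dimensional subspace of $\mathcal H$ on which $L$ is injective. A singular value decomposition of the restriction provides orthonormal vectors $u_*^{(\iota)}\in\mathcal H$ and $u_*'^{(\iota)}\in\mathcal G$, $1\le\iota\le d$, with $Lu_*^{(\iota)}=\ell_\iota u_*'^{(\iota)}$ and $\ell_\iota>0$.

We complete these vectors to $d$ pairs of systems as in Section 3.2 by choosing further unit vectors alternately in the two spaces. A new vector in $\mathcal H$ is chosen orthogonal to the earlier vectors in $\mathcal H$ and to the images under $L^*$ of the earlier vectors in $\mathcal G$. New vectors in $\mathcal G$ are chosen symmetrically. This is possible because both spaces are infinite-dimensional. Systems with different indices $\iota$ are then orthogonal and are not coupled by $L$.

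Apply Section 3.2 to the $\iota$-th pair, with $M\lambda^\iota$ in place of $M$. From now on let
$$x_n=\sum_{\iota=1}^d\hat x_n^{(\iota)},\qquad v_n=\sum_{\iota=1}^d\hat v_n^{(\iota)}.$$
Choose closed balls $B_1,B_2$ centered at $0$, of radius at least $1$, that contain these sequences. Define $f$ and $g$ by
$$f=\sum_{\iota=1}^d\hat f^{(\iota)}+\delta_{B_1},\qquad g^*=\sum_{\iota=1}^d\hat k^{(\iota)}+\delta_{B_2}.$$

The slopes defining $\hat f^{(\iota)}$ and $\hat k^{(\iota)}$ are orthogonal to the other systems, so these functions are invariant under translations along those systems. By Lemma 12(i), the vectors (4) satisfy $p_n\in\partial f(x_n)$ and $q_n\in\partial g^*(v_n)$. Thus $(x_n,v_n)$ is an orbit of (3). Both $f$ and $g^*$ attain their minimum value $0$ at the origin. Hence $(0,0)$ is a saddle point and $\min P=0$.

*The function values.* Put $N_k=2^{\lceil M\lambda^k\rceil}$ and
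$$\mathcal I_k=\big[N_k^{1/(2\alpha)},\ N_k^{1-2\varepsilon}\big].$$
For $k>2d$, the number $N_k$ equals $S_{j+1}$, with $j\ge1$, in one of the $d$ constructions. We use the notation of that construction. Let $n\in\mathcal I_k$. Testing the conjugates at $\pm a_je_j'$ and $\pm a_je_j$, and using (20) and Lemma 12(ii), we find
$$P(x_n)\ge g(Lx_n)\ge a_j\omega_j|\xi_n|-Cb_jb_{j+1},$$
$$-D(v_n)\ge f^*(-L^*v_n)\ge a_j\omega_j|\xi_n'|-Cb_jb_{j+1}.$$
By (19) and $\alpha<3/4$,
$$b_jb_{j+1}\le a_jS_{j+1}^{\alpha-3/2-\varepsilon}\le a_jn^{-\alpha-\varepsilon}.$$
Also $a_j\ge n^{-2\varepsilon}$ on $\mathcal I_k$. It follows from (22) that, for large $k$ and all $n\in\mathcal I_k$,
$$P(x_n)-D(v_n)\ge n^{-\alpha-3\varepsilon}>n^{-\beta}.\tag{28}$$
Similarly, there is a constant $C'$ such that, for these $n$,
$$P(x_n)>n^{-\beta}\qquad\text{unless }\ |\cos\arg\zeta_n|\le C'n^{-\varepsilon}.\tag{29}$$

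Consider a window $[N,2N]\subseteq\mathcal I_k$. By Lemma 11(i), the number of exceptional indices of (29) in this window is
$$\lesssim(N\omega_j+1)(N^{-\varepsilon}/\omega_j+1).$$
This is $o(N)$ uniformly as $k\to\infty$, because $\omega_j\to0$ and $N\omega_j\ge N^{1-\alpha}$. Hence the exceptional indices form a set with $\overline{\operatorname{dens}}=0$.

*The density.* In the variable $\log\log n$, the intervals $\mathcal I_k$ have length $\log(2\alpha(1-2\varepsilon))$, and consecutive ones are shifted by $\log\lambda+o(1)$. Their union therefore has lower and upper density $\min\{1,\varrho\}$. Together with (29), this proves (a).

If $\varrho>1$, then $N_{k+1}^{1/(2\alpha)}/N_k^{1-2\varepsilon}\to0$. Every window $[N,2N]$ with $N$ large is then contained in some $\mathcal I_k$. Statement (b) follows from (28), (29) and the count of the exceptional indices. ■
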